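# A sharp threshold for denoising and aligning Gaussian matrices that share hidden rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A large rotationally invariant matrix in Gaussian noise is optimally denoised by shrinking its singular values. We ask when this remains true for several matrices that share unknown rotations. Known real matrices of proportional dimensions sit on the edges of a fixed connected graph, a hidden Haar rotation sits on each vertex, and the rotated matrices are observed in Gaussian noise of strengths $\Delta_e$. When the known matrices are independent and Gaussian, we prove that the answer depends only on the top eigenvalue $\lambda$ of the adjacency matrix with weights $1/(1+\Delta_e)$. If $\lambda\le1$, denoising each matrix separately is asymptotically Bayes optimal, and no estimator correlates with the rotations. If $\lambda>1$, separate denoising is strictly suboptimal on every edge, and a randomized polynomial-time algorithm has non-vanishing mean squared correlation with each rotation. We also evaluate the multi-matrix Harish-Chandra–Itzykson–Zuber integral of Gaussian matrices up to its critical coupling, and show that the formula fails beyond it. For i.i.d. rotationally invariant matrices of arbitrary bounded spectrum that share all their rotations, we prove one direction: an explicit sufficient condition for suboptimality.

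## 1 Introduction

Let $S^*=USV^T$ be a large rectangular matrix, with $U,V$ uniformly random rotations, observed in Gaussian noise. Troiani, Erba, Krzakala, Maillard and Zdeborová [1] derived its optimal denoiser and its minimal mean-square error (MMSE). The denoiser is a rotationally invariant estimator (RIE): it keeps the singular vectors of the observation and shrinks its singular values. It uses $S$ only through its limiting spectrum.

Suppose now that we observe noisy versions of $US_1V^T,\dots,US_kV^T$, with the *same* $U$ and $V$. Such data arise whenever a family of linear maps is measured in unknown bases, as with the slices of a tensor or the factors of a matrix product. Can the observations be combined to beat the RIE? Can the rotations be found?

The partition function of this problem is a Harish-Chandra–Itzykson–Zuber (HCIZ) integral with several pairs of matrices. It does not reduce to an integral over singular values, so the hydrodynamic description used in [1] is unavailable. General asymptotic results for such integrals require small coupling [9].

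We answer both questions for Gaussian $S_1,\dots,S_k$ and for any pattern of sharing. The RIE remains optimal down to a critical noise level, below which a phase transition makes the rotations partly recoverable. In the example above, the critical level is $\Delta_c=k-1$ for every aspect ratio.

### 1.1 Definition of the model

Fix a finite connected graph with vertex set $\mathcal V$. Parallel edges and loops are allowed. Vertex $i$ has a dimension $n_i$, and $n_i/n\to\alpha_i\in(0,\infty)$ as $n\to\infty$.

An edge $e$ between $i\ne j$ carries the real $n_i\times n_j$ matrices, with inner product $\langle X,X'\rangle=\sqrt{n_in_j}\operatorname{Tr}XX'^T$. A loop at $i$ carries the symmetric $n_i\times n_i$ matrices, with $\langle X,X'\rangle=\frac{n_i}2\operatorname{Tr}XX'$. We write $|\cdot|$ for the norm and $N_e$ for the dimension of this space. A *Gaussian matrix* is a standard Gaussian vector in it. Its entries have variance $(n_in_j)^{-1/2}$, as in [1], doubled on the diagonal of a loop.

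The statistician knows *templates* $S=(S_e)$ and observes
$$
Y_e=S^*_e+\sqrt{\Delta_e}\,Z_e,\qquad S_e^*=(U\cdot S)_e:=U_iS_eU_j^T .
$$
Here $\Delta_e>0$ is fixed and known, $U_i$ is Haar on $O(n_i)$, $Z_e$ is a Gaussian matrix, and all the $S_e,U_i,Z_e$ are independent. Given $S$, the prior of $S^*$ is uniform on the orbit of $S$. For one edge this is the problem of [1]. Set
$$
\mathrm{MMSE}_e=N_e^{-1}\,\mathbb E\big|S_e^*-\mathbb E[S^*_e\mid S,Y]\big|^2 .
$$

An edge between distinct vertices has two orientations $a,\bar a$, called *half-edges*. A loop has one, $a=\bar a$. The origin of $a$ is $o(a)$, and $X_{\bar a}=X_a^T$. For a walk $w=a_1\cdots a_\ell$ we put $w(X)=X_{a_1}\cdots X_{a_\ell}$. For edge weights $t$, we write $t^w$ for their product along $w$. Define
$$
t_e=\rho_e^2=\frac1{1+\Delta_e},\qquad A_{ij}=\sum_{a:\,i\to j}t_a,\qquad \lambda=\text{largest eigenvalue of }A .
$$
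Constants $c,C>0$ never depend on $n$.

### 1.2 Main results

In Results 1–3 the templates are Gaussian matrices. For this spectrum the RIE is the linear rule $t_eY_e$, with error $\Delta_e/(1+\Delta_e)$.

> **Result 1 (Optimality of separate denoising).** Let the templates be Gaussian and let $e$ be any edge.
>
> (i) If $\lambda\le1$, then $\mathrm{MMSE}_e\to\Delta_e/(1+\Delta_e)$.
>
> (ii) If $\lambda>1$, then $\limsup\mathrm{MMSE}_e<\Delta_e/(1+\Delta_e)$.
>
> (iii) The transition is continuous: $\liminf\mathrm{MMSE}_e\ge\Delta_e/(1+\Delta_e)-C(\lambda-1)_+$, where $C$ depends only on the graph, the $\alpha_i$ and a lower bound on the noise levels.

Parts (i) and (iii) follow in Section 2 from a count of invariant polynomials. Part (ii) is proved in Section 3.

> **Result 2 (Alignment).** Let the templates be Gaussian and let $i$ be any vertex. For an estimator $\hat U$ with Frobenius norm $\|\hat U\|_F=1$, put $\mathrm{Ov}(\hat U)=n_i^{-1}\mathbb E[(\operatorname{Tr}\hat U^TU_i)^2]$.
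>
> (i) If $\lambda\le1$, then $\mathrm{Ov}(\hat U)\to0$ for every estimator.
>
> (ii) If $\lambda>1$, a randomized polynomial-time algorithm achieves $\liminf\mathrm{Ov}(\hat U)>0$.

Weak recovery therefore has no computational gap. The algorithm is given in Section 4. The exponent of its running time depends on the graph and the noise levels.

For two families of matrices $X,X'$, define the multi-matrix HCIZ integral
$$
\mathcal I(X,X')=\int\prod_i dU_i\,\exp\Big[\sum_e\theta_e\langle (U\cdot X)_e,X'_e\rangle\Big],\qquad \theta_e=\frac{\rho_e}{1-\rho_e^2}.
$$
Every choice of positive couplings $\theta_e$ has this form.

> **Result 3 (Asymptotics of the multi-matrix HCIZ integral).** Let $S$ be Gaussian. Let $X'$ be either an independent Gaussian family, or the planted family $X'_e=\rho_eY_e$. Put
> $$
> \mathcal D_n=\frac1{n^2}\Big(\log\mathcal I(S,X')-\sum_eN_e\Big[\frac{t_e}{1-t_e}+\frac12\log(1-t_e)\Big]\Big).
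> $$
> If $\lambda\le1$, then $\mathcal D_n\to0$ in probability in both cases. If $\lambda>1$, there is $c>0$ such that, with probability tending to one, $\mathcal D_n\le-c$ in the independent case and $\mathcal D_n\ge c$ in the planted case.

We prove this in Section 5.

To treat other spectra we need to measure how much $Y_e$ remembers of $S_e$. Set $U=I$, and write $\tau(X)=\lim n^{-1}\mathbb E\operatorname{Tr}X$ and $\|X\|_2^2=\tau(XX^T)$. For half-edges $a,b$ of the same edge $e$, a *polynomial from $a$ to $b$* is a linear combination of walks from $o(a)$ to $o(b)$ that use only $e$. It is *centered* if $a\neq b$ or if its trace $\tau$ vanishes. Let
$$
H_{ab}=\sup\sum_\mu\tau\big(q_\mu(Y)\,p_\mu(S)^T\big)^2 . \tag{1}
$$
The supremum is over finite families of such polynomials, with the $p_\mu(S)$ centered and orthonormal, and likewise the $q_\mu(Y)$. Let $h\in[0,\infty]$ be the spectral radius of this $2\times2$ or $1\times1$ matrix.

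Let $\mathrm{RIE}$ be the infimum of $\lim N_e^{-1}\mathbb E|S_e-\xi(Y_e)|^2$ over odd polynomials $\xi$ applied to the singular values. For a loop, take all polynomials applied to the eigenvalues. This is the error of the best spectral denoiser, computed in [1–4].

> **Result 4 (Arbitrary spectra).** Let the graph consist of $k\ge2$ parallel edges, or of $k\ge2$ loops at one vertex, with a common noise level. Let the templates be i.i.d., rotationally invariant and uniformly bounded in operator norm. Assume that their empirical spectral law converges in probability to a deterministic law, centered in the case of loops, and that $|S_e|^2/N_e\to1$. If
> $$(k-1)\,h>1,$$
> then $\limsup\mathrm{MMSE}_e<\mathrm{RIE}$. In particular this holds if $(k-1)(1-\mathrm{RIE})>1$.

For the Gaussian spectrum $h=1/\Delta$, so the condition is exactly $\lambda>1$. We do not prove a converse for other spectra, and we do not compute the MMSE above the threshold.

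### 1.3 Examples and comparisons

With a common noise level, $\lambda>1$ means $\Delta<\Delta_c$, where $\Delta_c+1$ is the spectral radius of the unweighted graph.

| Graph | Signal | $\Delta_c$ |
|---|---|---|
| one edge or one loop | a single matrix | $0$ |
| $k$ parallel edges | $US_lV^T$ | $k-1$ |
| $k$ loops | $US_lU^T$ | $k-1$ |
| star with $k$ edges | $US_lV_l^T$ | $\sqrt k-1$ |
| path with $k$ edges | $U_{l-1}S_lU_l^T$ | $2\cos\frac{\pi}{k+2}-1$ |

Every connected graph with at least two edges has $\Delta_c>0$. The one-matrix problem is thus the only one without this transition. For $k\ge2$ loops, Result 3 gives the critical coupling $\theta_c=\sqrt k/(k-1)$.

An estimator that ignores $S$ cannot beat $\Delta_e/(1+\Delta_e)$, because $S^*$ on its own is Gaussian. The orbit prior and the Gaussian prior have the same limiting joint moments, yet for $\lambda>1$ they have different MMSE. For several matrices, the limiting joint moments do not determine the MMSE.

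### 1.4 Related works

The RIE for one matrix was developed in [1–4], and non-Gaussian entrywise noise is studied in [5]. The HCIZ integral of one pair is characterized at all couplings in [6, 7] and computed numerically in [8]. Collins, Guionnet and Maurel-Segala [9] treat several pairs at small coupling. Sharp thresholds for several *finite-rank* views appear in [10]. We know of no earlier determination of the critical coupling in Result 3, or of the thresholds in Results 1 and 2.

The count in Lemma 1 rests on classical invariant theory [11]. The divergence of such generating functions is the Hagedorn transition of free gauge theories [12, 13], and quiver versions are counted in [14]. In our problem this count governs only an annealed second moment, and it has to be shown that the quenched quantities change at the same point. Invariant polynomials have been used in inference in [15, 16].

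The recursion of Section 3 is a free-probability analogue of the Kesten–Stigum argument [17]. Removing a small amount of side information by the I-MMSE relation is a standard device, see for example [19]. Section 4 follows the strategy of Hopkins and Steurer [18], with Wick-ordered matrix products in place of self-avoiding walks.

## 2 Analytical derivation of the MMSE up to the threshold

In this section the templates are Gaussian. Put $\tilde Y_e=\rho_eY_e$, which is again a Gaussian matrix. Let $P$ be the law of $(S,\tilde Y)$, and let $Q$ be the product of its two marginals. The Mehler kernel in dimension $N$ is
$$
\mathsf M_\rho(x,y)=(1-\rho^2)^{-N/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)} .
$$
The partition function and the averaged free entropy are
$$
\mathcal Z=\frac{dP}{dQ}=\int dU\prod_e\mathsf M_{\rho_e}\big((U\cdot S)_e,\tilde Y_e\big),\qquad \mathcal K=\mathbb E_P\log\mathcal Z=I(S;Y). \tag{2}
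$$

### 2.1 Asymptotics of the free entropy

For $W=(W_i)\in\prod_iO(n_i)$, let $W_e$ be the orthogonal map $X\mapsto W_iXW_j^T$ on the space of edge $e$.

**Lemma 1.** *For any positive edge weights $t$ with $\lambda<1$, any dimensions and any $u\in\mathbb R$,*
$$
\int dW\,e^{u\operatorname{Tr}W_i}\prod_e\det(I-t_eW_e)^{-1}\le\exp\Big[\frac{|\mathcal V|}{(1-\lambda)^2}+\frac{u^2}{2(1-\lambda)}\Big].
$$

*Proof.* Since $t_e\le\lambda<1$, the product of determinants expands as $\sum_dt^d\chi_d(W)$. Here $\chi_d$ is the character of the space $\mathcal P_d$ of polynomials in $S$ of multi-degree $d=(d_e)$. The integral $\int\chi_d(W)(\operatorname{Tr}W_i)^r dW$ is the dimension of the invariant subspace of $\mathcal P_d\otimes(\mathbb R^{n_i})^{\otimes r}$.

By the first fundamental theorem for orthogonal groups [11], invariant tensors are spanned by contractions of all indices in pairs. There are none for odd $r$. For $r=2j$, a contraction consists of a multiset of closed walks (the traces), a matching of the $2j$ free indices, and a possibly empty walk from $i$ to $i$ for each matched pair. Hence
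$$
\sum_dt^d\int\chi_d(W)(\operatorname{Tr}W_i)^{2j}dW\le(2j-1)!!\,\big[(I-A)^{-1}_{ii}\big]^j\prod_{w}(1-t^w)^{-1},
$$
where $w$ runs over nonempty closed walks. We have $(I-A)^{-1}_{ii}\le(1-\lambda)^{-1}$. Since $t^w\le\lambda$, the logarithm of the last product is at most
$$
(1-\lambda)^{-1}\sum_{\ell\ge1}\operatorname{Tr}A^\ell\le|\mathcal V|(1-\lambda)^{-2}.
$$
Multiply by $u^{2j}/(2j)!$ and sum over $j$. ∎

To reach $\lambda\ge1$ we truncate the second moment. Let
$$
\Omega=\{|S_e|^2\le N_e+n^{3/2}\ \text{for all }e\},\qquad \kappa=\lim\sum_e\frac{N_e}{2n^2(1-t_e^2)} .
$$
The event $\Omega$ has probability $1-o(1)$. Let $\mathbb E'$ denote the average over two independent posterior samples $U,U'$.

**Lemma 2.** *For fixed $x>\max(1,\lambda)$, uniformly in $u$,*
$$
\mathbb E_Q\big[1_\Omega\,\mathcal Z^2\,\mathbb E'e^{u\operatorname{Tr}U_i^TU'_i}\big]\le\exp\Big[\kappa(x-1)^2n^2+\frac{u^2}{2(1-\lambda/x)}+o(n^2)\Big].
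$$

*Proof.* Integrate over $\tilde Y$, using the semigroup property of the Mehler kernel. With $W=U^{-1}U'$, the left side becomes
$$
\int dW\,e^{u\operatorname{Tr}W_i}\;\mathbb E_S\Big[1_\Omega\prod_e\mathsf M_{t_e}(S_e,W_eS_e)\Big].
$$
Consider one edge and drop its index. The kernel times the Gaussian density of $S$ equals
$$
\big(2\pi(1-t^2)\big)^{-N/2}\exp\Big[-\frac{|S-tWS|^2}{2(1-t^2)}\Big].
$$
Because $W$ is orthogonal,
$$
|S-tWS|^2=x\,|S-(t/x)WS|^2-(x-1)(1-t^2/x)\,|S|^2 .
$$
Bound the last term using $\Omega$, then integrate over all $S$. The result is at most
$$
\det\big(I-\tfrac txW\big)^{-1}\exp\Big[\frac N2\Big(\frac{(x-1)(1-t^2/x)}{1-t^2}-\log x\Big)+o(n^2)\Big].
$$
The inner parenthesis equals $x-1-\log x+\frac{t^2(x-1)^2}{x(1-t^2)}$, which is at most $\frac{(x-1)^2}{1-t^2}$. Now apply Lemma 1 to the weights $t_e/x$. ∎

By Jensen's inequality, $\mathcal K\le\mathbb E_S\log\mathbb E_Q[\mathcal Z^2\mid S]$. This logarithm lies between $0$ and $C(n^2+\sum_e|S_e|^2)$, so $\Omega^c$ contributes $o(n^2)$. On $\Omega$, apply Jensen's inequality again and Lemma 2 with $u=0$. Letting $x$ decrease to $\max(1,\lambda)$ gives
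$$
\limsup n^{-2}\mathcal K\le\kappa\,(\lambda-1)_+^2 . \tag{3}
$$

### 2.2 Explicit form of the MMSE and impossibility of alignment

Put $\gamma_e=1/\Delta_e$ and $g_e=(1+\gamma_e)^{-1}-\mathrm{MMSE}_e\ge0$. Since $S^*$ is Gaussian,
$$
\mathcal K=I(S^*;Y)-I(S^*;Y\mid S)=\sum_e\frac{N_e}2\log(1+\gamma_e)-I(S^*;Y\mid S).
$$
The I-MMSE theorem [20] states that $\partial_{\gamma_e}I(S^*;Y\mid S)=N_e\mathrm{MMSE}_e/2$. Thus
$$
\partial_{\gamma_e}\mathcal K=N_eg_e/2 . \tag{4}
$$

Raising $\gamma_e$ by $\delta$ raises $\lambda$ by at most $\delta$. It lowers $g_e$ by at most $\delta$, because $\mathrm{MMSE}_e$ is non-increasing. Integrate (4) over $[\gamma_e,\gamma_e+\delta]$ and apply (3) at the right endpoint:
$$
\limsup\,\big(\delta g_e-\delta^2/2\big)\le C\big((\lambda-1)_++\delta\big)^2 .
$$
Divide by $\delta$ and let $\delta$ decrease to $(\lambda-1)_+$. This proves Result 1(i) and (iii).

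Now let $\lambda\le1$ and $q>0$. Apply Cauchy–Schwarz under $Q$, then Lemma 2 with $u=\pm(1-\lambda/x)qn_i$:
$$
\mathbb E_P\mathbb E'\,1\{|\operatorname{Tr}U_i^TU'_i|\ge qn_i\}\le o(1)+\exp\Big[\frac{n^2}2\Big(\kappa(x-1)^2-\frac{q^2\alpha_i^2(x-1)}{2x}+o(1)\Big)\Big].
$$
For $x$ close to $1$ this tends to zero. Every estimator with $\|\hat U\|_F=1$ satisfies
$$
\mathbb E\big[(\operatorname{Tr}\hat U^TU_i)^2\mid S,Y\big]\le\big\|\mathbb E[U_i\otimes U_i\mid S,Y]\big\|_F=\big(\mathbb E'(\operatorname{Tr}U_i^TU'_i)^2\big)^{1/2}.
$$
Since $|\operatorname{Tr}U_i^TU_i'|\le n_i$, Result 2(i) follows.

## 3 Specific priors above the threshold

We give the statistician an arbitrarily small amount of side information and amplify it into a fixed gain in error. We then show that the gain persists without the side information.

### 3.1 General remarks

For each half-edge $a$, reveal
$$
R_a=\sqrt\varepsilon\,U_{o(a)}+G_a ,
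$$
where $G_a$ has independent $N(0,1/n)$ entries. The Gaussian capacity bound gives $I(U;R)\le C\varepsilon n^2$.

All our estimators are equivariant and all noises are invariant, so we may compute with $U=I$. Templates and noises have bounded operator norm outside an exponentially unlikely event, which does not affect the limits below.

Call a *source* either an edge, with its template and its noise matrices, or one of the $G_a$. A polynomial in one source is centered if it joins distinct vertices or has zero trace $\tau$. A *reduced word* is a product of centered polynomials in which consecutive factors have different sources. Independent invariant matrices are asymptotically free with amalgamation over the vertex projections; see [21], and [22] for orthogonal groups. In our terms:

> **(F)** The trace $\tau$ exists on all polynomials and vanishes on reduced words.

For each pair $a,b$ of half-edges of a common edge, choose finite families as in (1). Write $\sigma_\mu^{ab}=\tau(q_\mu^{ab}(Y)p_\mu^{ab}(S)^T)$ and $\hat H_{ab}=\sum_\mu(\sigma^{ab}_\mu)^2$. Write $c\sim b$ if $o(c)=o(b)$ and $c\ne b$. Define the non-backtracking matrix
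$$
B_{ac}=\sum_{b\in\{a,\bar a\}}\hat H_{ab}\,1\{c\sim b\}.
$$

Assume that the families can be chosen so that $B$ has spectral radius $\Lambda>1$. We check this in Sections 3.3 and 3.4. Limiting traces are continuous in the noise levels. After recentering and orthonormalizing, the assumption therefore also holds at slightly larger levels $\Delta'_e>\Delta_e$, and positive entries of $\hat H$ stay positive. From now on, the families, $B$ and $\Lambda$ refer to data $Y'$ degraded to these levels by adding noise.

For a family $X=(X_a)$ of $n_{o(a)}\times n_{o(a)}$ matrices, define
$$
(\Phi X)_a=\sum_{b\in\{a,\bar a\}}\alpha_{o(b)}\sum_\mu\sigma_\mu^{ab}\,q_\mu^{ab}(Y')\Big(\sum_{c\sim b}X_c\Big)p_\mu^{ab}(S)^T .
$$
Let $\mathcal W_a$ be the span of $G_a$ and of the reduced words from $o(a)$ to itself whose first and last factors come from the edge of $a$.

**Lemma 3.** *The map $\Phi$ preserves $\prod_a(\mathbb RI+\mathcal W_a)$, and on this space $\tau((\Phi X)_a)=\sum_cB_{ac}\tau(X_c)$. It also preserves $\prod_a\mathcal W_a$, and there $\|(\Phi X)_a\|_2^2=\sum_cB_{ac}\|X_c\|_2^2$.*

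*Proof.* If $c\sim b$, then $c$ and $b$ belong to different edges. So $qXp^T\in\mathcal W_a$ for $X\in\mathcal W_c$. Also $q_\mu p_\mu^T\in\mathbb RI+\mathcal W_a$, and its trace is $\sigma_\mu$. This proves the two invariance claims and the trace identity.

Let $X\in\mathcal W_c$ and $X'\in\mathcal W_{c'}$, with $c\sim b$ and $c'\sim b'$. The inner product of $qXp^T$ and $q'X'p'^T$ is $\tau(q'^Tq\,X\,p^Tp'\,X'^T)$. Split $q'^Tq$ and $p^Tp'$ into scalar and centered parts. Every term containing a centered part vanishes, by (F) and cyclicity of the trace. What remains is
$$
1\{b=b'\}\,\alpha_{o(b)}^{-2}\,\tau(q'^Tq)\,\tau(p^Tp')\,\tau(XX'^T).
$$
The last factor is zero unless $c=c'$, again by (F). Orthonormality gives the norm identity. ∎

Choose a nonzero $z\ge0$ with $Bz=\Lambda z$, and put $m_b=\alpha_{o(b)}^{-1}\sum_{c\sim b}z_c$.

**Lemma 4.** *There is $C_0$ with the following property. For every $\delta>0$ there are $K<\infty$ and polynomials*
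$$
M_b\in m_bI+\sum_{c\sim b}\mathcal W_c,\qquad\|M_b\|_2\le C_0,
$$
*such that, for every $\varepsilon>0$, some equivariant estimators $\hat M_b(S,Y',R)$ satisfy*
$$
\|\hat M_b\|_{\rm op}\le K,\qquad\limsup n^{-1}\mathbb E\|\hat M_b-M_b\|_F^2\le\delta^2 .
$$

*Proof.* Put $x^{(0)}_a=z_aI/\alpha_{o(a)}$ and $x^{(r)}=\Lambda^{-r}\Phi^rx^{(0)}$. By Lemma 3, $\tau(x_a^{(r)})=z_a$ for all $r$. Hence $x^{(1)}-x^{(0)}\in\prod_a\mathcal W_a$, and
$$
\|x_a^{(r+1)}-x_a^{(r)}\|_2^2\le C\Lambda^{-2r}\|B^r\| .
$$
The right side decays geometrically, so $x^{(r)}$ is a Cauchy sequence. Take $M_b=\sum_{c\sim b}x_c^{(r_0)}$, with $r_0$ so large that all later such sums are within $\delta/2$ of it. This is a fixed polynomial, so $\|M_b\|_{\rm op}\le K$ with overwhelming probability for some $K$.

Now run the same recursion from the observable starting point $z_aR_a/(\alpha_{o(a)}\sqrt\varepsilon)$. By Lemma 3, after $r$ steps its squared distance from $x^{(r)}$ is at most $C\varepsilon^{-1}\Lambda^{-2r}\|B^r\|$. Choose $r$ large, sum over $c\sim b$, and cap the singular values at $K$. Capping is the projection onto a convex set that contains $M_b$, so it does not increase the distance. ∎

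The constant $K$ does not depend on $\varepsilon$. This is what allows the side information to be removed.

### 3.2 Removing the side information

Fix a half-edge $b$ of an edge $e$. The $\|\cdot\|_2$-projection of $S_b$ onto the closure of the polynomials in $Y_b$ is a spectral function $\xi_*(Y_b)$. The function $\xi_*$ is bounded, because $|\operatorname{Tr}S_b^TX|$ is at most $\|S_b\|_{\rm op}$ times the nuclear norm of $X$. We can therefore approximate it by polynomials $\xi$ that are uniformly bounded on an interval containing the spectrum. The residuals $D=S_b-\xi(Y_b)$ then have uniformly bounded operator norm.

We correct $\xi(Y_b)$ in one of the two directions
$$
T(M)=M_bS_bM_{\bar b}^T\qquad\text{or}\qquad T(M)=M_b\,\Gamma\,M_b^TY_b, \tag{5}
$$
where $\Gamma$ is the centered part of $S_bS_b^T$.

**Lemma 5.** *Suppose that $\tau(D^TT(M))\ge c_0>0$ for all $\delta$ in Lemma 4 and all such $\xi$ close enough to $\xi_*$. Then $\limsup\mathrm{MMSE}_e<\mathrm{RIE}$.*

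*Proof.* Replacing $M$ by $\hat M$ changes the limiting correlation by at most $C(C_0+1)\delta$, for $\delta\le1$. Fix $\delta$ so that this is at most $c_0/4$. This also fixes $K$.

Next, raise the noise on $e$ alone to a level $\Delta''\in(\Delta_e,\Delta'_e)$, and use this noisier matrix in $D$ and in (5). The data $Y'$ can still be generated. By continuity, the correlation of $D$ with $T(\hat M)$ is asymptotically at least $c_0/2$ when $\Delta''$ is close to $\Delta_e$. The norm of $T(\hat M)$ is at most $CK^2$.

Adding a suitable multiple of $T(\hat M)$ to $\xi(Y_b)$ therefore lowers the limiting error by at least $c_1=c\,c_0^2/K^4$. This gain does not depend on $\varepsilon$, $\xi$ or $\Delta''$.

At all noise levels,
$$
0\le I(U;Y\mid S)-I(U;Y\mid S,R)=I(R;Y\mid S)\le C\varepsilon n^2 .
$$
Apply the I-MMSE theorem to both mutual informations between $\gamma''=1/\Delta''$ and $\gamma_e$. Let $\mathrm{MMSE}^\varepsilon_e$ be the error with side information. By monotonicity,
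$$
\mathrm{MMSE}_e(\gamma_e)\le\mathrm{MMSE}_e^\varepsilon(\gamma'')+\frac{C\varepsilon}{\gamma_e-\gamma''}.
$$
Let $n\to\infty$, $\varepsilon\to0$, $\Delta''\to\Delta_e$ and $\xi\to\xi_*$, in this order. We obtain $\limsup\mathrm{MMSE}_e\le\mathrm{RIE}-c_1$. ∎

### 3.3 The case of Gaussian templates

We first compute $H$. For each possible length $\ell\ge1$ there is one walk inside $e$ from $o(a)$ to $o(b)$. Let $p_\ell$ be the corresponding monic orthogonal polynomial for a Gaussian matrix. By Wick's formula, averaging $p_\ell(\tilde Y)$ over the noise gives, in the limit, a polynomial in $S$ of degree $\ell$ with leading coefficient $\rho_e^\ell$. Since $(S,\tilde Y)$ is exchangeable,
$$
\tau\big(p_\ell(\tilde Y)p_{\ell'}(S)^T\big)=1\{\ell=\ell'\}\,\rho_e^\ell\,\|p_\ell(S)\|_2^2 .
$$
Thus $H_{ab}=\sum_wt^w$, summed over the nonempty walks inside $e$ from $o(a)$ to $o(b)$. In particular $h=t_e/(1-t_e)=1/\Delta_e$.

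Let $B(t)$ be the non-backtracking matrix built from this $H$. Every walk splits uniquely into maximal stretches inside a single edge. The total weight of nonempty walks is therefore $\sum_{r\ge0}\mathbf 1^TB(t)^rH\mathbf 1$.

Suppose $\lambda>1$. For the weights $t/\lambda$ this total is infinite, so $B(t/\lambda)$ has spectral radius at least $1$. Since $B(t)\ge\lambda B(t/\lambda)$ entrywise, $B(t)$ has spectral radius at least $\lambda$. Truncating at a large length gives $\Lambda>1$, with all $\hat H_{ab}>0$.

Call an edge *active* if $m_b>0$ for one of its half-edges. The eigenvalue equation reads
$$
\Lambda z_a=\sum_{b\in\{a,\bar a\}}\hat H_{ab}\,\alpha_{o(b)}m_b .
$$
Since $z\ne0$, some edge is active. An active edge has $z_a>0$ on all its half-edges, so all adjacent edges are active. By connectedness, every edge is active.

Given $e$, take a half-edge $b$ with $m_b>0$ and the second direction in (5). Here $\xi_*(y)=t_ey$, and we take $\xi=\xi_*$. Then $D$ is a Gaussian matrix up to scale, independent of $Y_b$, and $Y_bD^T$ is centered. By (F), only the scalar part of $M_b$ contributes:
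$$
\tau(D^TT(M))=\tau(Y_bD^TM_b\Gamma M_b^T)=m_b^2\,\tau(Y_bD^T\Gamma)=m_b^2\,t_e\,\|DY_b^T\|_2^2>0 .
$$
The last equality follows by substituting $S_b=t_eY_b+D$ in $\Gamma$. Lemma 5 gives Result 1(ii).

### 3.4 Templates with arbitrary spectrum

Under the assumptions of Result 4, use the same families on every edge. Then $B=\hat H\otimes(J-I)$, where $J$ is the $k\times k$ all-ones matrix.

In (1), take $p(S)$ proportional to $S$ and let $q(Y)$ approach the normalized $\xi_*(Y)$. This shows
$$
h\ge H_{a\bar a}\ge1-\mathrm{RIE}>0 .
$$
It proves the last sentence of Result 4, given the rest, and it lets us take $\hat H$ irreducible. If $(k-1)h>1$, sufficiently large families give $\Lambda>1$ with a strictly positive eigenvector $z$. Hence all $m_b>0$.

Take the first direction in (5). By (F),
$$
\tau(D^TT(M))=m_bm_{\bar b}\,\tau(D^TS_b).
$$
As $\xi\to\xi_*$, this tends to $m_bm_{\bar b}\|S_b-\xi_*(Y_b)\|_2^2$.

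The limit is positive. Otherwise $S_bY_b^T=\xi_*(Y_b)Y_b^T$ would be symmetric, and so would $S_bZ_b^T$. But freeness of $S_b$ and $Z_b$ gives $\|S_bZ_b^T-Z_bS_b^T\|_2^2=2\|S_bZ_b^T\|_2^2>0$. Lemma 5 now gives Result 4.

## 4 Alignment in polynomial time

Let the templates be Gaussian and $\lambda>1$. Without side information we use walks of logarithmic length. Define the Wick-ordered product
$$
W_w(X)=\mathbb E_G\,w(X+\mathrm iG),
$$
where $G$ is an independent Gaussian family and reversed half-edges are transposed without conjugation. This map is equivariant. For $U=I$, Mehler's formula [23] gives $\mathbb E[W_w(\tilde Y)\mid S]=\rho^wW_w(S)$.

Let $L$ be the least even integer with $\lambda^L\ge n^5$. Define a linear operator on $n_i\times n_i$ matrices by
$$
\mathcal T(X)=\sum_{w:\,i\to i,\ |w|=L}\rho^w\,W_w(\tilde Y)\,X\,W_w(S)^T .
$$
The algorithm draws $X$ with independent standard normal entries and returns $\hat U=\mathcal T(X)/\|\mathcal T(X)\|_F$.

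**Lemma 6.** $\mathbb E\|\mathcal T\|_{\rm HS}^2\le C\lambda^{2L}$.

The proof is in Appendix A.

For the signal, put $u=U_i/\sqrt{n_i}$. In Wick's formula for $\mathbb E\|W_w(S)\|_F^2$, all pairings contribute non-negatively and the identity pairing contributes $n_i$. Hence
$$
\mathbb E\operatorname{Tr}\big(u^T\mathcal T(u)\big)=\frac1{n_i}\sum_wt^w\,\mathbb E\|W_w(S)\|_F^2\ge(A^L)_{ii}\ge c\lambda^L .
$$
The last step uses that $L$ is even and that the Perron vector of $A$ is positive. Therefore
$$
\mathbb E\big|\operatorname{Tr}u^T\mathcal T(X)\big|=\sqrt{2/\pi}\;\mathbb E\|\mathcal T^*(u)\|_F\ge c\lambda^L .
$$
By Cauchy–Schwarz, the left side is at most $(\mathrm{Ov}(\hat U)\,\mathbb E\|\mathcal T\|_{\rm HS}^2)^{1/2}$. Lemma 6 gives $\mathrm{Ov}(\hat U)\ge c$.

It remains to compute $\mathcal T$. There are at most $C^L=n^{O(1)}$ walks. Replace each $W_w(S)$ by an empirical average of $\operatorname{Re}w(S+\mathrm iG)$, and do the same for $\tilde Y$. The fourth moment of the Frobenius norm of one sample is at most $Cn^2C^L$. Polynomially many samples therefore approximate $\mathcal T$ with mean squared Hilbert–Schmidt error at most $1$. This error is negligible in both bounds above, and Result 2(ii) follows.

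## 5 Asymptotics of the multi-matrix HCIZ integral

The independent and planted cases of Result 3 are the laws $Q$ and $P$. Under either, $|S_e|^2$ and $|\tilde Y_e|^2$ equal $N_e+o(n^2)$ in probability. By (2),
$$
\mathcal D_n=n^{-2}\log\mathcal Z+o(1)\quad\text{in probability}.
$$

The function $\log\mathcal Z$ is $Cn$-Lipschitz on a ball of radius $Cn$ whose complement has probability at most $e^{-cn^2}$. It grows at most quadratically outside this ball. Under $P$ we may set $U=I$, so the data are jointly Gaussian under both laws. By Gaussian concentration, a deviation of $\log\mathcal Z$ from its mean by $\delta n^2$ has probability at most $e^{-c_\delta n^2}$ under each law, for large $n$.

**The case $\lambda\le1$.** By (3), $\mathcal K=o(n^2)$. Under $P$ we have $P(\log\mathcal Z\le-\delta n^2)\le e^{-\delta n^2}$ and $\mathbb E_P(\log\mathcal Z)_+\le\mathcal K+1$. This settles the planted case.

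Under $Q$, Markov's inequality gives the upper bound. Suppose that $\mathbb E_Q\log\mathcal Z\le-2\delta n^2$ along a subsequence. Then the event $\{\log\mathcal Z\ge-\delta n^2\}$ has $Q$-probability at most $e^{-cn^2}$ and $P$-probability $1-o(1)$. This forces $\mathcal K\ge c'n^2$, a contradiction. Concentration gives the lower bound.

**The case $\lambda>1$.** Fix an edge $e$. The condition $\lambda>1$ persists on an interval of smaller values of $\gamma_e$, and on this interval Result 1(ii) gives $\liminf g_e>0$. By (4) and Fatou's lemma, $\mathcal K\ge2cn^2$ for some $c>0$ and large $n$. Concentration gives
$$
P(\log\mathcal Z<cn^2)\le e^{-c'n^2},
$$
which settles the planted case.

The same inequality reads $\mathbb E_Q[\mathcal Z\,1\{\log\mathcal Z<cn^2\}]\le e^{-c'n^2}$. Also $Q(\log\mathcal Z\ge cn^2)\le e^{-cn^2}$. By Markov's inequality, $\mathcal Z\le e^{-c'n^2/2}$ with $Q$-probability tending to one. This completes the proof of Result 3.

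## A Details of the second moment bound in Lemma 6

Set $U=I$ and $F_{ww'}(X)=\operatorname{Tr}\big(W_w(X)W_{w'}(X)^T\big)$. Then
$$
\mathbb E\|\mathcal T\|^2_{\rm HS}=\sum_{w,w'}\rho^w\rho^{w'}\|F_{ww'}\|_\rho^2,\qquad \|F\|_\rho^2:=\mathbb E\big[F(\tilde Y)F(S)\big]. \tag{6}
$$
By Mehler's formula, $\|\cdot\|_\rho$ is a Hilbert norm. On a Wick product of multi-degree $d$ it satisfies $\|F\|_\rho^2=\rho^d\,\mathbb EF^2$.

We use the product formula for Wick products [23, Chapter 3]. The product of two of them is a sum over partial pairings between their factors. Each term is the product of the covariances of the pairs, times the Wick product of the unpaired factors. For a half-edge $a$ from $j$ to $j'$, the covariance is
$$
\mathbb E\big[(X_a)_{xy}(X_b)_{x'y'}\big]=(n_jn_{j'})^{-1/2}\big(1_{b=a}\,\delta_{xx'}\delta_{yy'}+1_{b=\bar a}\,\delta_{xy'}\delta_{yx'}\big).
$$
We treat its two terms as two types of pair, *parallel* and *antiparallel*.

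A *run* is a maximal sequence of parallel pairs at positions $(k,l),(k+1,l+1),\dots$, or of antiparallel pairs at positions $(k,l),(k+1,l-1),\dots$. The indices interior to a run are summed freely. A run from vertex $j$ to vertex $j'$ thus contributes $(n_jn_{j'})^{-1/2}\le C/n$. It also leaves one Kronecker delta at each end, which we call a *link*. Throughout, $L=O(\log n)$ and $n$ is large.

### A.1 Norms of Wick products of traces

Let $\Psi$ be the Wick-ordered product of $r$ traces of nonempty closed walks, of total length $d\le2L$. Then $\mathbb E\Psi^2$ is a sum over complete pairings between two copies of $\Psi$, with positions read cyclically.

A run that closes up matches two whole traces and contributes $1$. Suppose there are $s$ other runs. Their $2s$ links form cycles, each giving a factor at most $Cn$. These cycles alternate between the two copies, so they have even length. A cycle of length two would extend a run, contradicting maximality. There are therefore at most $s/2$ cycles, and the pairing contributes at most $(C/\sqrt n)^s$.

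A closed run is determined by the partner and type of the first letter of its trace. Any other run is determined by two starting positions, a length and a type. So there are at most $(2d+1)^r(2d^3)^s$ such pairings. Summing over $s$,
$$
\mathbb E\Psi^2\le2(2d+1)^r,\qquad\text{and}\qquad\mathbb E\Psi^2\le\mathrm{Aut}(v)+1\ \text{ for a single closed walk }v. \tag{7}
$$
Here $\mathrm{Aut}(v)\le2d$ counts the rotations and reversals that fix $v$.

A closed walk fixed by a given nontrivial symmetry is determined by an arc of at most $d/2+1$ letters. All weights are at most $1$, and the walks of length $\ell$ have total weight at most $|\mathcal V|\lambda^\ell$. Hence
$$
\sum_{v\text{ closed},\ |v|=d}t^v\big(\mathrm{Aut}(v)+1\big)\le C\big(\lambda^d+d\,\lambda^{d/2}\big)\le C\lambda^d . \tag{8}
$$

### A.2 Expansion of $F_{ww'}$

Write $F_{ww'}=\sum_\pi F_\pi$, summed over partial pairings between $w$ and $w'$. The trace identifies the first indices of the two walks, and also their last indices. Call these two indices the *junctions*.

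Let $k$ and $k'$ be the lengths of the parallel runs containing $(1,1)$ and $(L,L)$, taken to be zero if there is no such run. Let $s$ be the number of other runs. For the identity pairing, set $(k,k',s)=(L,0,0)$; then $F_\pi=n_i$.

For any other pairing, an end run frees its junction index. It therefore contributes a bounded factor, and it shortens both walks and moves the junction inward. After this reduction, the unpaired letters and the $2s$ links form disjoint cycles. A cycle containing a letter gives a trace. Each of the $f$ remaining cycles gives a factor at most $Cn$.

By maximality of the end runs, these $f$ cycles have length at least two. As in A.1, those that avoid the junctions have length at least four. At most two of them meet a junction, so $f\le s/2+1$.

If $s\ge1$ and some letter is unpaired, then each trace uses at least one link. There are then at most $2s$ traces, and $f\le s-1$. In this case
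$$
f-s\le\min(-1,\,1-s/2)\le-s/4 .
$$
Together with (7), this gives three cases.

1. If $\pi$ is incomplete and $s=0$, then $\mathbb EF_\pi^2\le C(\mathrm{Aut}(v)+1)$. Here $v$ is the closed walk formed by the $2(L-k-k')$ unpaired letters.
2. If $\pi$ is incomplete and $s\ge1$, then $\mathbb EF_\pi^2\le(CL^2n^{-1/2})^s$.
3. If $\pi$ is complete, then $\mathbb EF_\pi^2\le C^{s+1}n^{2-s}$.

### A.3 Summation

Regard $\pi$ as a pattern of positions and types, with $F_\pi=0$ when the letters do not match. There are at most $(2L^3)^s$ patterns with given $(k,k',s)$. The weights $\omega_\pi=\lambda^{-(k+k')/2}n^{-s/8}$ therefore have bounded sum. By Cauchy–Schwarz,
$$
\|F_{ww'}\|_\rho^2\le C\sum_\pi\omega_\pi^{-1}\|F_\pi\|_\rho^2 .
$$

Fix a pattern. In (6), the powers of $\rho$ combine into $t^w$ times the $t$-weight of the unpaired letters of $w'$. The paired letters of $w'$ are determined by $w$, and its unpaired letters form at most $s+1$ walks. Summed over $w$ and $w'$, these weights total at most $C^{s+1}\lambda^{2L-k-k'}$. For a complete pattern they total at most $\lambda^L$.

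In case 1, sum instead over the two end runs and over $v$, and use (8). The contribution to (6) is at most
$$
C\sum_{k,k'}\lambda^{(k+k')/2}\,\lambda^{k+k'}\,\lambda^{2(L-k-k')}\le C\lambda^{2L}.
$$
Case 2 contributes at most
$$
C\sum_{k,k'}\lambda^{2L-(k+k')/2}\sum_{s\ge1}\big(CL^5n^{-3/8}\big)^s=o(\lambda^{2L}).
$$
Case 3 contributes at most
$$
CL^2n^2\lambda^{3L/2}\sum_{s\ge0}\big(CL^3n^{-7/8}\big)^s=o(\lambda^{2L}),
$$
because $\lambda^{L/2}\ge n^{5/2}$. This proves Lemma 6. ∎
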